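# Recovery of nearly coincident subspaces by the non-negative locality regularized low-rank representation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Low-rank representation (LRR) with a distance penalty and a non-negative constraint is an effective way to build graphs for semi-supervised learning. However, LRR alone separates only independent subspaces, and it has not been understood what the added terms achieve. In this paper, we show that they separate $K$ subspaces of dimension $d$ that share all but $O(K\sqrt d)$ dimensions. First, we solve the NLR-LatLRR model of Liang, Bai and Lin asymptotically in closed form. With polynomially many random samples, every solution is close to a matrix that vanishes between the classes and is the square of an affine function of the inner product within each class. Then, we require the graph to be undirected and regular, and prove exact recovery at the same separation up to logarithmic factors. One label per class then classifies every point. The exact result also covers intersecting curved manifolds, and at any fixed affinity below one it needs only a nearly linear number of samples.

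**KEYWORDS** Subspace clustering; low-rank representation; locality regularization; exact recovery; dual certificate

**2010 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 62H30; 60B20

## 1. Introduction

Graph-based semi-supervised learning spreads a few labels over a weighted graph, for example by the Gaussian field and harmonic function (GFHF) method [1]. The ideal graph has no edge between different classes and is connected within each class. Liu et al. [2] constructed graphs by low-rank representation (LRR), and Liu and Yan [3] added a latent term. Zhuang et al. [4] imposed non-negativity, and Fei et al. [5] penalized long edges. Liang et al. [6] combined these ideas in the NLR-LatLRR model, which charges each edge its Euclidean length. They reported high accuracy on image and manifold data. Their theory concerns a splitting algorithm, and leaves open which graph the model produces.

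Guarantees for dependent subspaces are usually stated in terms of the affinity, the root mean square cosine of the principal angles. For $n$ random samples, the analysis of sparse subspace clustering by Soltanolkotabi and Candès [7] needs affinity $O(1/\sqrt{\log n})$. Wang et al. [8] added a nuclear norm, but their condition becomes more demanding as this norm gains weight. Both results exclude false edges without ensuring connectivity. The thresholding analysis of Heckel and Bölcskei [9] also needs a vanishing affinity. More recently, Wang et al. [10] proved exact recovery by the K-subspaces method for affinity at most $1/2$. Li and Gu [11] obtained approximate recovery of two subspaces by a spectral method when $1-\mathrm{aff}^2\gtrsim(\log n/d)^{1/4}$. Algebraic methods [12] need no affinity bound, but work in the space of polynomials of degree $K$.

Motivated by this gap, we analyse NLR-LatLRR when $1-\mathrm{aff}^2$ is as small as $CK/\sqrt d$. In this regime, inner products within and between classes have almost the same variance. Theorem 4.4 concerns the unmodified model with $s$ points per class. It shows that every solution is close to the matrix with entries
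$$\frac{d}{2\tau s}\big(\langle x_i,x_j\rangle+\tau\big)^2\ \text{ within a class},\qquad 0\ \text{ between classes},$$
for an explicit $\tau\approx d^{-1/2}$. This holds even if the nearest-neighbour edges, which the model does not charge, are all false. Theorem 4.6 adds symmetry and a degree constraint, and shows that the unique solution is exactly block diagonal with positive blocks. There the classes need not be subspaces.

Several ingredients come from earlier work. Dual certificates for the nuclear norm follow Candès and Recht [13]. Our computation on a single sphere is an instance of the linear programming method of Delsarte et al. [14], and Tepper et al. [15] applied Fourier analysis to a related non-negative program. Part of the second certificate resembles those for the K-means relaxation [16]. Kammoun and Couillet [17] showed that kernels without a linear term discriminate covariances. In Theorem 4.6, self-representation cancels that term. The main new construction is the certificate between classes in Lemma 4.1.

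Section 2 collects the tools. Section 3 describes the two models and their candidate solutions, and Section 4 proves the recovery theorems. Section 5 gives examples and an ablation result. Section 6 concludes.

## 2. Related works

### 2.1. Notations

We write $\|\cdot\|_*$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the nuclear, spectral, Frobenius and entrywise $l_1$ norms. The pseudo-inverse is $A^+$, the entrywise product is $\circ$, and $p_-=\max(-p,0)$. For a projector $P$, let $P^\perp=I-P$. The letters $C,c$ denote positive constants that may change from line to line.

Let $x,y$ be independent and uniform on $\mathbb S^{d-1}$, and let $u=\langle x,y\rangle$. Let $N_q$ be the dimension of the spherical harmonics of degree $q$. Let $g_q$ be the Gegenbauer polynomial with $g_q(1)=1$, so that $g_0=1$, $g_1=u$ and $g_2=(du^2-1)/(d-1)$.

**Lemma 2.1 ([18]):** *Let $d\ge3$.*

1. *A kernel $f(\langle x,y\rangle)$ acts on harmonics of degree $q$ with eigenvalue $\mathbb E[f(u)g_q(u)]$.*
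2. *The projector onto these harmonics has kernel $N_qg_q$, and $\mathbb Eg_q^2=1/N_q$. Moreover, $N_0+N_1+N_2\le d^2$, and $N_q\ge d^3/6$ for $q\ge3$.*
3. *We have $g_q(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,v_1)^q$, where $v$ is uniform on $\mathbb S^{d-2}$.*

The third claim gives $|g_q|\le1$ and
$$|g_q(u)|\le\mathbb E_v(u^2+v_1^2)^{3/2}\le Cd^{-3/2}\qquad(q\ge3,\ |u|\le3/\sqrt d).\tag{1}$$

For large $d$, the density of $u$ is at least $c\sqrt d$ on $|u|\le3/\sqrt d$. We also use the standard bounds [19]
$$\mathbb P(|u|>\epsilon)\le2e^{-cd\epsilon^2},\qquad \mathbb P\big(\big|d\|Px\|^2-r\big|>\epsilon r\big)\le2e^{-cr\epsilon^2},\tag{2}$$
where $P$ is a projector of rank $r$ and $0<\epsilon<1$.

**Lemma 2.2 ([20]):** *Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le R$. With probability at least $1-\eta$,*
$$\Big\|\sum Y_i\Big\|\le C\Big(\Big\|\sum\mathbb EY_i\Big\|+R\log(2D/\eta)\Big).$$
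*If $\sum\mathbb EY_i=I$ and $R\log(2D/\eta)\le c$, then $\|\sum Y_i-I\|\le1/2$ with the same probability.*

### 2.2. Low-rank representation: an overview

Noiseless LRR minimizes $\|Z\|_*$ subject to $X=XZ$. Its unique solution is the projector onto the row space of $X$ [2]. This projector is block diagonal exactly when the rank of $X$ is the sum of the ranks of the classes. Thus LRR creates false edges as soon as two subspaces share a line.

## 3. Non-negative locality regularized low-rank representation

There are $K\ge2$ classes, each with $s$ independent unit vectors, and $n=Ks$. We write $i\sim j$ when $x_i$ and $x_j$ belong to the same class. Let $h(u)=\sqrt{2-2u}$, so that $\|x_i-x_j\|=h(\langle x_i,x_j\rangle)$.

### 3.1. Model formulation and candidate solution

The NLR-LatLRR model of [6] is
$$\text{(P1)}\quad\min_{E,F,L,Z}\ f=\|Z\|_*+\lambda_1\|L\|_*+\lambda_2\|E\|_1+\frac{\lambda_3}2Tr(ZQZ^T)+\lambda_4Tr(H^TZ)+\frac\gamma2\|F\|_F^2$$
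$$\text{s.t.}\quad X=XZ+LX+E+F,\qquad Z\ge0.$$
Here $Q$ is a graph Laplacian. The weight $H_{ij}$ is zero on a set $\Omega$ of pairs and equals $\|x_i-x_j\|$ elsewhere. In [6], $\Omega$ consists of neighbours and equally labelled points. We allow $\Omega$ and $Q$ to depend on the data in any way.

We use the semi-random model of [7]. Class $k$ is uniform on the unit sphere of a $d$-dimensional subspace $S_k$ with orthonormal basis $U_k$, and
$$d-\|U_k^TU_{k'}\|_F^2\ge t>0\qquad(k\ne k').\tag{3}$$
Equivalently, $1-\mathrm{aff}^2\ge t/d$. For a sufficiently large absolute constant $C_0$, the parameters satisfy
$$\lambda_4=\frac\mu s,\qquad \frac{C_0d^2}t\le\mu\le\frac{d^{3/2}}{C_0K},\tag{4}$$
$$\lambda_1\ge d^2,\qquad\lambda_2,\gamma\ge1,\qquad0\le\lambda_3\|Q\|\le s^{-1/2},\qquad|\Omega|\le s^{3/2}.\tag{5}$$
The interval in (4) is non-empty exactly when $t\ge C_0^2K\sqrt d$. Since $t\le d$, this makes $d$ large and $K\le\sqrt d$.

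Define
$$b=1+\mu\,\mathbb Eh,\qquad\tau=\Big(\frac{1+\mu\,\mathbb E[hu^2]}b\Big)^{1/2},\qquad z(u)=\frac d{2\tau}(u+\tau)^2 .$$
The candidate solution is
$$Z^\infty_{ij}=z(\langle x_i,x_j\rangle)/s\ \text{ if }i\sim j,\qquad Z^\infty_{ij}=0\ \text{ otherwise}.$$
The normalization gives $\mathbb E[zu]=1$, which is the population form of $X=XZ$. Since $h(u)=\sqrt2(1-u/2)+O(u^2)$ on $[-1,1]$, condition (4) yields
$$\mu\le b\le2\mu,\qquad1\le d\tau^2\le1+\frac d\mu+\frac Cd\le1+\frac{2t}{C_0d}.\tag{6}$$

### 3.2. Regular graph extension

For exact recovery, we append the point $-x_i$ to the class of each sample $x_i$. Thus $X=[X_1,\dots,X_K]$ now has $2n$ columns. We ask for an undirected graph of constant degree $\beta$, in the spirit of doubly stochastic subspace clustering [21]:
$$\text{(P2)}\quad\min_Z\ \|Z\|_*+\lambda Tr(H^TZ)\quad\text{s.t.}\quad X=XZ,\quad Z\ge0,\quad Z=Z^T,\quad Z\mathbf 1=\beta\mathbf 1.$$

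Class $k$ may have any distribution on the unit sphere whose second moment $\Sigma_k=\mathbb Exx^T$ satisfies the following conditions, for a constant $\kappa\ge1$.

- **(A1)** The non-zero eigenvalues of $\Sigma_k$ lie in $[1/(\kappa d),\kappa/d]$.
- **(A2)** $\mathbb P\big(|\langle xx^T-\Sigma_k,M\rangle|>\kappa r\|M\|_F/d\big)\le2e^{-r}$ for all matrices $M$ and all $r>0$.
- **(A3)** $\frac{d^2}2\|\Sigma_k-\Sigma_{k'}\|_F^2\ge t$ for $k\ne k'$.

For uniform distributions on subspaces, (A3) is exactly (3).

Call a pair of indices *trivial* if both come from the same original sample. Let $G=X^TX$. Put $H^0_{ij}=h(G_{ij})$ on non-trivial pairs and $H^0_{ij}=\sqrt2(1-G_{ij}/2)$ on trivial pairs. We allow any weights $H=H^0+\Xi$, where $\Xi$ is symmetric with absolute row sums at most $\Delta$. The plain distance matrix has $\Delta\le1$. The weights of [6] have $\Delta\le2D+1$ if $\Omega$ has maximum degree $D$.

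Let $P_k$ be the projector onto the row space of $X_k$. The candidate solution is
$$Z^*=\mathrm{diag}\Big(P_1+\frac\beta{2s}\mathbf 1\mathbf 1^T,\ \dots,\ P_K+\frac\beta{2s}\mathbf 1\mathbf 1^T\Big).$$

## 4. Recovery analysis

We first treat (P1) and then (P2). The proofs of Lemmas 4.2, 4.3 and 4.5 are given in the Appendix.

### 4.1. The solution of (P1)

Assume (3)–(5), and let $w=\max(s^{-1/10},e^{-\sqrt t})$. We call a quantity *negligible* if it is at most $d^Cw^c$ for absolute constants $C,c$. This property is preserved by sums, square roots and multiplication by powers of $d$. We may assume that $w$ is below any fixed negative power of $d$, because Theorem 4.4 is otherwise vacuous.

Give the disjoint union of the $K$ spheres the sum of their uniform probability measures. Let $\mathcal Q$ be the space of functions that are polynomials of degree at most two on each sphere. Let $\phi(x)$ be the vector of an orthonormal basis of $\mathcal Q$, so that $\|\phi(x)\|\le d$. The projector onto $\mathcal Q$ has kernel $\Pi(x,y)=\phi(x)^T\phi(y)$.

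**Lemma 4.1:** *There are a number $\theta$ and kernels $\mathcal N,\mathcal D,\mathcal B$, bounded by $d^C/w$, such that*
$$\Pi+\mathcal N+\mathcal D+\mu h(\langle x,y\rangle)-\theta\langle x,y\rangle=\mathcal B\tag{7}$$
*and the following statements hold.*

1. *The operator $\mathcal N$ and its adjoint annihilate $\mathcal Q$, and $\|\mathcal N\|\le1/4$. The kernel $\mathcal D$ vanishes within classes, and $\|\mathcal D\|_{L^2}$ is negligible.*
2. *Between classes, $\mathcal B\ge1$. Within a class, $\mathcal B=b\psi(\langle x,y\rangle)$, where $\psi\ge0$, $\mathbb E\psi=1$, and $\psi$ is supported within $w$ of $-\tau$.*
3. *We have $K|\theta|\le d^2/2$ and $z(1)+\mu\mathbb E[hz]\le\theta+dbw$.*

**Proof:** *Within a class.* Let $\psi=1_I/\mathbb P(u\in I)$, where $I\subset[-\tau-w,-\tau+w]$ is an interval of length $w$. By continuity, we can position $I$ so that $\mathbb E[\psi u^2]=\tau^2$. Then $\psi\le C/w$, and $\tau':=-\mathbb E[\psi u]$ lies in $[\tau-w,\tau]$. Put
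$$\theta=d\,(1+b\tau'+\mu\mathbb E[hu]).$$
By the definitions of $b$, $\theta$ and $\tau$, the kernel $b\psi-\mu h+\theta u$ has eigenvalue $1$ in each of the degrees $0$, $1$ and $2$. By (1) and Lemma 2.1(2), its other eigenvalues are at most $C\mu d^{-3/2}$ in modulus. We define $\mathcal N$ by writing this kernel as $\Pi+\mathcal N$.

Direct expansion gives
$$z(1)+\mu\mathbb E[hz]=d\,(1+b\tau+\mu\mathbb E[hu]).$$
Also $|\theta|\le6\mu\sqrt d$. This proves the third statement.

*Between two classes.* Write $x,y\in\mathbb S^{d-1}$ in the bases $U_k,U_{k'}$. Their inner product is $u=x^TAy$ with $A=U_k^TU_{k'}$. Let $r=d-\lfloor t/2\rfloor$. Then
$$\|A\|\le1,\qquad\|A\|_*\le\sqrt{d(d-t)}\le r.$$
The vertices of $\{\sigma:\|\sigma\|_\infty\le1,\ \|\sigma\|_1\le r\}$ have exactly $r$ entries $\pm1$ and the rest zero. Hence $A=\mathbb E_JJ$ is a finite average of partial isometries $J$ of rank $r$.

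Fix such a $J$, and let $\rho_x=\|J^Tx\|$ and $\rho_y=\|Jy\|$. The vectors $\hat x=J^Tx/\rho_x$ and $\hat y=J^TJy/\rho_y$ are uniform on the same sphere $\mathbb S^{r-1}$. With $v=\langle\hat x,\hat y\rangle$, we have $x^TJy=\rho_x\rho_yv$.

Construct $\tilde\psi$ on $\mathbb S^{r-1}$ in the same way as $\psi$, with $r^{-1/2}$ in place of $\tau$. Put $a=-\mathbb E[\tilde\psi v]\ge r^{-1/2}-w$ and
$$\mathcal N_J(x,y)=\tilde\psi(v)-1+rav.$$
On $\mathbb S^{r-1}$, this kernel has eigenvalue zero in degrees $0,1,2$, and eigenvalues $O(d^{-3/2})$ in higher degrees. On $\mathbb S^{d-1}$, it acts by first taking the conditional expectation given $\hat y$. That expectation maps quadratic polynomials to quadratic polynomials, since $\hat y$ is independent of $y-J^TJy$. The same holds in $x$. Therefore $\mathcal N_J$ annihilates $\mathcal Q$ on both sides and has norm $O(d^{-3/2})$.

Set $\chi=\tau'/a$ and $\mathcal N=b\chi\,\mathbb E_J\mathcal N_J$. By (6), $r\tau^2\le1-t/(3d)$, and so
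$$0<\chi\le1-\frac t{8d}.$$
All $K^2$ blocks of $\mathcal N$ now have norm at most $C\mu d^{-3/2}$. Thus $\|\mathcal N\|\le CK\mu d^{-3/2}\le1/4$.

It remains to check positivity. Expanding $h$, and using that the expectation $\mathbb E[hu]$ in $\theta$ equals $-1/(\sqrt2d)+O(d^{-3/2})$, we obtain
$$\mu h(u)-\theta u=b(1-d\tau'u+e_0),\qquad|e_0|\le C(1/d+d/\mu+u^2).$$
Consequently,
$$\frac{\mathcal N+\mu h(u)-\theta u}b=1-\chi+\chi\,\mathbb E_J\tilde\psi(v)+e_0+\mathbb E_Je_J,\qquad e_J=\tau'v\,(r-d\rho_x\rho_y).$$

Fix $J$ and a small absolute constant $c_1$. By (2), outside an event of probability $Ce^{-c\sqrt t}$,
$$u^2\le c_1t/d,\qquad|v|\le t^{1/4}r^{-1/2},\qquad|d\rho_x^2-r|,\ |d\rho_y^2-r|\le c_1t^{3/4}.$$
For the last two bounds, apply (2) to the complementary projectors, which have rank $\lfloor t/2\rfloor$. These inequalities give $|e_0|+|e_J|\le t/(16d)$. Define
$$\mathcal D=b\,\mathbb E_J\max\big(|e_0|+|e_J|-t/(16d),\,0\big).$$
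Then $\|\mathcal D\|_{L^2}\le d^Ce^{-c\sqrt t}$ by Minkowski's inequality. The kernel defined by (7) satisfies $\mathcal B\ge bt/(16d)\ge1$. ■

For a kernel $\mathcal A$, let $[\mathcal A]$ be the matrix with entries $\mathcal A(x_i,x_j)/s$. Let $\Phi$ have rows $\phi(x_i)^T/\sqrt s$, so that $[\Pi]=\Phi\Phi^T$.

**Lemma 4.2:** *Outside an event of negligible probability, the following quantities are bounded above by a negligible number.*

1. *$\|\Phi^T\Phi-I\|$, $\|[\mathcal N]\Phi\|$, $\|\Phi^T[\mathcal N]\|$, $\|[\mathcal D]\|$ and $\|[\mathcal N]\|-1/4$.*
2. *The averages over $j$ of*
$$\sup_p\Big|\frac1s\sum_{i\sim j}p_-(x_i)-\mathbb Ep_-\Big|\quad\text{and}\quad\sup_p\Big|\frac1s\sum_{i\sim j}\psi(\langle x_i,x_j\rangle)p(x_i)-\mathbb E_x[\psi(\langle x,x_j\rangle)p(x)]\Big|,$$
*where $p$ ranges over polynomials of degree at most two with $|p|\le1$ on the sphere of $x_j$.*
3. *$f^*-K\theta$, where $f^*$ is the optimal value of (P1).*

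The next lemma shows that an almost non-negative quadratic with small mean on a slice is almost a perfect square.

**Lemma 4.3:** *Let $p$ be a polynomial of degree at most two with $|p|\le1$ on $\mathbb S^{d-1}$. Fix a unit vector $y$, and let $m(p)$ be the mean of $p$ on $\{x:\langle x,y\rangle=-\tau\}$. For $0<\zeta\le d^{-1/2}$,*
$$\min_\alpha\ \sup_x\big|p(x)-\alpha(\langle x,y\rangle+\tau)^2\big|\le Cd^2\Big(\zeta+\frac{m(p)+C\sqrt{\mathbb Ep_-}}\zeta\Big).$$
*Moreover, $|m(p)-\mathbb E_x[\psi(\langle x,y\rangle)p(x)]|\le Cw$.*

We can now prove the first main result.

**Theorem 4.4:** *Assume (3)–(5). There are absolute constants $C,c>0$ such that, with*
$$\delta=d^C\big(s^{-c}+e^{-c\sqrt t}\big),$$
*the following holds with probability at least $1-\delta$. Every solution of (P1) satisfies*
$$\|Z-Z^\infty\|_F\le\delta\qquad\text{and}\qquad\frac1s\sum_{i\not\sim j}Z_{ij}\le\delta.$$

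Since $t\ge\sqrt d$, the error $\delta$ tends to zero as $d\to\infty$ once $s$ exceeds a fixed power of $d$. For comparison, each column of $Z^\infty$ has sum about $\sqrt d$.

**Proof:** We work on the event of Lemma 4.2, and let $P$ be the projector onto the range of $\Phi$. The proof has two steps.

*Step 1: $Z$ is almost block diagonal and almost equal to $PZP$.* Put
$$\Lambda=\theta X/s,\qquad B=[\mathcal B],\qquad S=[\Pi+\mathcal N+\mathcal D]+\mu[h]-\lambda_4H.$$
By (7), $S+\lambda_4H-X^T\Lambda=B$. Moreover,
$$\|\mu[h]-\lambda_4H\|\le2\lambda_4|\Omega|^{1/2}\le2\mu s^{-1/4}.$$
Lemma 4.2(1) therefore shows that $S$ differs from $S_0=P+P^\perp[\mathcal N]P^\perp$ by a matrix of negligible norm, and that $\|[\mathcal N]\|\le1/2$.

We have $\langle\Lambda,X\rangle=K\theta$, $\|\Lambda X^T\|\le\lambda_1/2$, $|\Lambda_{ij}|\le\lambda_2/2$ and $\|\Lambda\|_F^2=K\theta^2/s$. Pairing the equality constraint with $\Lambda$ gives
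$$f-K\theta\ge\|Z\|_*-\langle S,Z\rangle+\langle B,Z\rangle+\tfrac12\|L\|_*+\tfrac12\|E\|_1+\tfrac14\|F\|_F^2-K\theta^2/s.\tag{8}$$

Let $Z=\sum_a\sigma_au_av_a^T$ be a singular value decomposition. The form of $S_0$ implies
$$\|Z\|_*-\langle S_0,Z\rangle\ge\frac14\sum_a\sigma_a\big(\|P^\perp u_a\|^2+\|P^\perp v_a\|^2\big).\tag{9}$$
At a solution, $\|Z\|_*\le f^*\le d^2$, and $\langle B,Z\rangle\ge0$. By (8) and Lemma 4.2(3), the right side of (9) is negligible. So are $\langle B,Z\rangle$, $\|L\|_*$, $\|E\|_1$ and $\|F\|_F$.

Since $B_{ij}\ge1/s$ between classes, the second assertion of the theorem follows. The Cauchy–Schwarz inequality applied to (9) also shows that $\|Z-\tilde Z\|_*$ is negligible, where $\tilde Z=PZP$. Hence so is $\|Z-\tilde Z\|_1/s\le K\|Z-\tilde Z\|_F$.

*Step 2: the columns of $\tilde Z$ are close to those of $Z^\infty$.* Write $\tilde Z=\Phi M\Phi^T$ with $\|M\|\le2\|Z\|$. On the sphere of $x_j$, let $p_j(x)=\phi(x)^TM\phi(x_j)$. Then $s\tilde Z_{ij}=p_j(x_i)$ for $i\sim j$. Both $|p_j|$ and all entries of $s\tilde Z$ are bounded by $2d^4$. Each of the following has average over $j$ bounded above by a negligible number.

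- $\mathbb E(p_j)_-$. This follows from $Z\ge0$, Step 1 and Lemma 4.2(2).
- $m(p_j)$, taken with $y=x_j$. Let $B_0$ be the block diagonal part of $B$. Then $\|B_0\|\le\|B\|\le d^C$, because $B=S+\lambda_4H-X^T\Lambda$. Thus
$$\frac b{s^2}\sum_{i\sim j}\psi(\langle x_i,x_j\rangle)p_j(x_i)=\langle B_0,\tilde Z\rangle\le\langle B,Z\rangle+d^C\|Z-\tilde Z\|_*.$$
Now apply Lemma 4.2(2) and the last claim of Lemma 4.3.
- $|\mathbb E_x[p_j(x)\langle x,x_j\rangle]-1|$. By the bounds on $L,E,F$, the sum $\sum_iZ_{ij}\langle x_i,x_j\rangle$ equals $1$ up to an error that is negligible on average. By Step 1, we may drop the terms with $i\not\sim j$ and replace $Z$ by $\tilde Z$. The bound on $\Phi^T\Phi-I$ then replaces the sum by the expectation.

Apply Lemma 4.3 to $p_j/(2d^4)$ and average over $j$, taking $\zeta$ to be a small power of $w$. We obtain numbers $\alpha_j$ such that $\sup|p_j-\alpha_j(u+\tau)^2|$ is negligible on average, where $u=\langle x,x_j\rangle$. Since $\mathbb E[(u+\tau)^2u]=2\tau/d$, the third item lets us replace $\alpha_j$ by $d/(2\tau)$.

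Together with Step 1, this makes $\|\tilde Z-Z^\infty\|_1/s$ negligible. The entries of $\tilde Z-Z^\infty$ are at most $d^C/s$ in modulus, so $\|\tilde Z-Z^\infty\|_F$ is negligible. Adding $\|Z-\tilde Z\|_F$ finishes the proof. ■

**Remark 4.1:** The kernel $z$ has an eigenvalue of at least $\sqrt d$ on constants, and its other eigenvalues are at most $1$. By the Davis–Kahan theorem, the top $K$ eigenvectors of $(Z+Z^T)/2$ therefore span the class indicators up to a negligible error.

### 4.2. Exact recovery by (P2)

In this subsection, constants may depend on $\kappa$, and $\ell=\log n$. We assume (A1)–(A3) and
$$t\ge C_2K\sqrt d\,\ell^{5/2},\qquad s\ge C_2\Big(\frac{Kd^3\ell^6}{t^2}+\frac{\Delta d^3}t\Big),\qquad\lambda=\frac{C_1d^{5/2}\sqrt\ell}{ts},\qquad\beta>2\kappa d.\tag{10}$$
Here $C_1$ is large, and $C_2$ is large in terms of $C_1$. Conditions (A1) and (A3) give $t\le\kappa d$. Thus (10) makes $\ell/d$ and $d\ell/s$ small.

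For $i$ in class $k$ and $j$ in class $k'$, define
$$\xi_i=x_ix_i^T-\Sigma_k,\qquad a_i=x_i^T\Sigma_kx_i-\tfrac12\|\Sigma_k\|_F^2,\qquad M_{ij}=G_{ij}^2-\langle\xi_i,\xi_j\rangle.$$
Expanding the inner product gives
$$a_i+a_j-M_{ij}=\tfrac12\|\Sigma_k-\Sigma_{k'}\|_F^2+\langle\xi_i-\xi_j,\Sigma_k-\Sigma_{k'}\rangle.\tag{11}$$
In particular, $M_{ij}=a_i+a_j$ within a class.

Call a matrix *even* if it is unchanged when a row or column index is replaced by its antipode, and *odd* if it changes sign. Define the even matrix $R^e$ and the odd matrix $R^o$ by
$$H^0=\sqrt2\,\big(\mathbf 1\mathbf 1^T-G/2-M/8\big)+R^e+R^o.\tag{12}$$
The subscript $\mathrm{bd}$ denotes the block diagonal part. Put $\rho=\ell^2n/d^2+\ell^{5/2}\sqrt n/d$.

**Lemma 4.5:** *With probability at least $1-1/(2n)$, the following statements hold.*

1. *$s\Sigma_k\preceq X_kX_k^T\preceq3s\Sigma_k$ for every $k$.*
2. *$a_i+a_j-M_{ij}\ge t/(2d^2)$ for all $i\not\sim j$.*
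3. *$|R^o_{ij}|\le C(\ell/d)^{3/2}$ for all $i,j$. The mean of any row of $R^e$ over any class is at most $C(\ell^2/d^2+\sqrt{\ell/s}/d)$ in modulus.*
4. *$\|R^e\|+\|R^o_{\mathrm{bd}}\|\le C\rho$.*

**Theorem 4.6:** *Assume (A1)–(A3) and (10). With probability at least $1-1/n$, the matrix $Z^*$ is the unique solution of (P2), and $Z^*_{ij}>0$ exactly when $i\sim j$. Consequently, GFHF with at least one labelled point in each class labels every point correctly.*

**Proof:** By Lemma 4.5(1), $\|(X_kX_k^T)^+\|\le\kappa d/s$. Thus the entries of $P_k$ are at most $\kappa d/s$ in modulus, and the blocks of $Z^*$ are positive. Since $X_k\mathbf 1=0$, the matrix $Z^*$ is feasible. It is positive semidefinite, and the projector onto its range is $P=\mathrm{diag}(P_k+\mathbf 1\mathbf 1^T/(2s))$.

*Construction of the certificate.* For all $i$, and for $j$ in class $k$, let
$$T_{ij}=x_i^T(X_kX_k^T)^+x_j+\frac1{2s}.$$
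Then $T_{\mathrm{bd}}=P$ and $TP=T$. Put $R'=R^e+\Xi$ and $R=R'+R^o$, and define
$$N=-\lambda P^\perp(R'+R^o_{\mathrm{bd}})P^\perp,\qquad W=\tfrac12T+\lambda TR_{\mathrm{bd}}(I-P/2),$$
$$Y=W+W^T+\sqrt2\lambda\big(\mathbf 1\mathbf 1^T-G/2-(a\mathbf 1^T+\mathbf 1a^T)/8\big),\qquad B=P+N+\lambda H-Y.$$

The columns of $W$ lie in the span of $\mathbf 1$ and the rows of $X$. Hence $\langle Y,Z\rangle$ is the same for all feasible $Z$. By (10), $\lambda(\rho+\Delta)$ is small, so $\|N\|<1$. Moreover,
$$(W+W^T)_{\mathrm{bd}}=P+\lambda(R_{\mathrm{bd}}-P^\perp R_{\mathrm{bd}}P^\perp).$$
Together with (11) and (12), this gives $B_{\mathrm{bd}}=0$.

*Positivity between classes.* For $i\not\sim j$,
$$B_{ij}=\frac{\sqrt2\lambda}8(a_i+a_j-M_{ij})+\lambda R^o_{ij}+\lambda(R'-P^\perp R'P^\perp)_{ij}-W_{ij}-W_{ji}.$$
We bound the terms containing $P$ or $T$ in three groups.

First, the entries of $T$ are $O(d/s)$, and each row of $T$ has norm $O(\sqrt{d/s})$ on each class. Therefore all terms containing $\Xi$ are $O(\lambda\Delta d/s)$.

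Second, the rows of $X$ are odd, so $P$ and $T$ act on $R^e$ by averaging over classes. The terms containing $R^e$ are thus controlled by Lemma 4.5(3).

Third, let $j$ lie in class $k$. The remaining part of $W_{ij}$ is $1/(4s)+\langle x_i,v_j\rangle$, where
$$v_j=(X_kX_k^T)^+\big(x_j/2+\lambda X_kR^o_{kk}(I-P_k/2)e_j\big).$$
Here $R^o_{kk}$ is the $k$-th diagonal block and $e_j$ is a coordinate vector. By Lemma 4.5,
$$\|v_j\|\le C\Big(\frac ds+\lambda\sqrt{\frac ds}\Big(\sqrt s\,(\ell/d)^{3/2}+\rho\sqrt{\frac ds}\Big)\Big)\le C\Big(\frac ds+\frac{\lambda\ell^{3/2}}d\Big).$$
The vector $v_j$ depends only on class $k$, and so is independent of $x_i$. Applying (A1) and (A2) with the matrix $v_jv_j^T$ gives $|\langle x_i,v_j\rangle|\le C\sqrt{\ell/d}\,\|v_j\|$ for all $i\not\sim j$, with probability at least $1-1/(2n)$.

Collecting these estimates, we obtain
$$B_{ij}\ge\frac{\lambda t}{12d^2}-\frac{C\sqrt{d\ell}}s-C\lambda\Big(\frac{\ell^2}{d^{3/2}}+\frac{\sqrt{\ell/s}}d+\frac{\Delta d}s\Big).$$
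The right side is positive by (10).

*Optimality and uniqueness.* Since $PN=NP=0$, every feasible $Z$ satisfies
$$\|Z\|_*+\lambda\langle H,Z\rangle\ge\langle Y,Z\rangle+\langle B,Z\rangle+(1-\|N\|)\,\|P^\perp ZP^\perp\|_*.$$
At $Z^*$, equality holds and the last two terms vanish. Thus $Z^*$ is optimal, and every solution is block diagonal with $P^\perp ZP^\perp=0$. For a block diagonal feasible matrix, the constraints give $ZP=PZ=Z^*$. Hence $Z=Z^*$.

Finally, the components of the graph are the classes. The harmonic extension of the labels is therefore constant, and correct, on each class. ■

## 5. Examples and ablation study

### 5.1. Subspaces, noise and manifolds

Suppose that $x$ has mean zero, and that every 1-Lipschitz function $f$ satisfies $\mathbb P(|f(x)-\mathbb Ef|>\epsilon)\le2e^{-cd\epsilon^2}$. Then (A2) holds by Adamczak's form of the Hanson–Wright inequality [22]. This covers the following cases.

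1. **Subspaces.** For uniform data on subspaces with any fixed affinity below one, $t$ is proportional to $d$. With $H=H^0$, Theorem 4.6 needs only $s\ge CKd\log^6n$, provided that $K\log^{5/2}n\le c\sqrt d$.
2. **Noisy subspaces.** Let $x$ be a normalized Gaussian vector in $\mathbb R^m$ with covariance $U_kU_k^T+\sigma^2I$, where $\sigma$ is bounded below. It is a Lipschitz image of a uniform vector, and (A1)–(A2) hold with $m$ in place of $d$.
3. **Curved manifolds.** In $\mathbb R^{2d}$, let class $k$ be uniform on $\{x:\|x\|=1,\ \|U_k^Tx\|^2=2/3\}$, which is a product of two spheres. These hypersurfaces all span $\mathbb R^{2d}$ and can intersect. Here $\Sigma_k=(I+U_kU_k^T)/(3d)$, so (3) gives (A3) with $t/9$. The sample size is of the same order as in the first case.

### 5.2. The role of the unsquared distance

The model in [6] uses the distance itself as the edge cost. For (P2), this choice matters.

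**Proposition 5.1:** *Suppose that Lemma 4.5(1) holds and $\beta>2\kappa Kd$. Let $H$ be the zero matrix, the all-ones matrix (an $l_1$ penalty), or the matrix of squared distances. For every $\lambda$, the unique solution of (P2) joins all pairs of points, and has the same average weight between classes as within them.*

**Proof:** The squared distances form the matrix $2\mathbf 1\mathbf 1^T-2G$. In all three cases, $\langle H,Z\rangle$ is therefore constant on the feasible set.

Let $P_X$ be the projector onto the row space of $X$, and let $Z_0=P_X+\beta\mathbf 1\mathbf 1^T/(2n)$. Since $P_X\preceq\mathrm{diag}(P_k)$, its entries are at most $\kappa d/s$ in modulus. Thus $Z_0$ is positive and feasible. For any feasible $Z$, the difference $Z-Z_0$ acts only on the orthogonal complement of the range of $Z_0$. Hence $\|Z\|_*=\|Z_0\|_*+\|Z-Z_0\|_*$, and $Z_0$ is the unique solution. Every block of the odd matrix $P_X$ has mean zero. ■

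## 6. Conclusion

We determined the graph learned by NLR-LatLRR on random subspaces that share all but $O(K\sqrt d)$ dimensions. Up to a vanishing error, it is block diagonal with a squared affine kernel in each block. For undirected regular graphs, we proved exact recovery of subspaces and of a class of intersecting manifolds.

Some questions remain. Theorem 4.4 does not show that the entries between classes are exactly zero, and its polynomial sample size is not optimized. In its parameter range, the latent, noise and Laplacian terms are harmless but do not contribute to the recovery. We have also not shown that the order $\sqrt d$ is necessary.

## References

[1] Zhu X, Ghahramani Z, Lafferty J. Semi-supervised learning using Gaussian fields and harmonic functions. Proc ICML; 2003. p. 912–919.

[2] Liu G, Lin Z, Yan S, et al. Robust recovery of subspace structures by low-rank representation. IEEE Trans Pattern Anal Mach Intell. 2013;35(1):171–184.

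[3] Liu G, Yan S. Latent low-rank representation for subspace segmentation and feature extraction. Proc ICCV; 2011. p. 1615–1622.

[4] Zhuang L, Gao H, Lin Z, et al. Non-negative low rank and sparse graph for semi-supervised learning. Proc CVPR; 2012. p. 2328–2335.

[5] Fei L, Xu Y, Fang X, et al. Low rank representation with adaptive distance penalty for semi-supervised subspace classification. Pattern Recognit. 2017;67:252–262.

[6] Liang R, Bai Y, Lin HX. A splitting method for the locality regularized semi-supervised subspace clustering. Optimization. 2020;69(5):1069–1096.

[7] Soltanolkotabi M, Candès EJ. A geometric analysis of subspace clustering with outliers. Ann Statist. 2012;40(4):2195–2238.

[8] Wang YX, Xu H, Leng C. Provable subspace clustering: when LRR meets SSC. Proc NIPS; 2013.

[9] Heckel R, Bölcskei H. Robust subspace clustering via thresholding. IEEE Trans Inf Theory. 2015;61(11):6320–6342.

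[10] Wang P, Liu H, So AMC, Balzano L. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. Proc ICML; 2022. arXiv:2206.05553.

[11] Li G, Gu Y. Theory of spectral method for union of subspaces-based random geometry graph. arXiv:1907.10906.

[12] Vidal R, Ma Y, Sastry S. Generalized principal component analysis (GPCA). IEEE Trans Pattern Anal Mach Intell. 2005;27(12):1945–1959.

[13] Candès EJ, Recht B. Exact matrix completion via convex optimization. Found Comput Math. 2009;9:717–772.

[14] Delsarte P, Goethals JM, Seidel JJ. Spherical codes and designs. Geom Dedicata. 1977;6:363–388.

[15] Tepper M, Sengupta AM, Chklovskii D. Clustering is semidefinitely not that hard: nonnegative SDP for manifold disentangling. J Mach Learn Res. 2018;19. arXiv:1706.06028.

[16] Li X, Li Y, Ling S, et al. When do birds of a feather flock together? k-means, proximity, and conic programming. Math Program. 2020;179:295–341.

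[17] Kammoun A, Couillet R. Covariance discriminative power of kernel clustering methods. Electron J Stat. 2023;17(1).

[18] Atkinson K, Han W. Spherical harmonics and approximations on the unit sphere: an introduction. Berlin: Springer; 2012.

[19] Vershynin R. High-dimensional probability. Cambridge: Cambridge University Press; 2018.

[20] Tropp JA. User-friendly tail bounds for sums of random matrices. Found Comput Math. 2012;12:389–434.

[21] Lim D, Vidal R, Haeffele BD. Doubly stochastic subspace clustering. arXiv:2011.14859.

[22] Adamczak R. A note on the Hanson–Wright inequality for random vectors with dependencies. Electron Commun Probab. 2015;20(72).

## Appendix

### Proof of Lemma 4.2

Consider a sum of at most $n$ terms, divided by $s$. Suppose that the terms are bounded by $d^C/w^2$ in a Hilbert norm, and are independent once at most two sample points are fixed. Then the root mean square deviation from the population value is at most
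$$\epsilon=d^Cw^{-2}s^{-1/2}\le d^Cw^3.$$
Terms with a repeated index are absorbed in this bound. Markov's inequality turns each such estimate into a negligible bound outside an event of negligible probability.

(1) The estimate applies to the entries of $\Phi^T\Phi-I$, $\sqrt s\,[\mathcal N]\Phi$ and $\sqrt s\,\Phi^T[\mathcal N]$. This controls the first three quantities in the Frobenius norm. Also $\mathbb E\|[\mathcal D]\|_F^2=\|\mathcal D\|_{L^2}^2$.

Let $\mathcal N_j=\mathcal N(\cdot,x_j)$. The $(j,j')$ entry of $s[\mathcal N]^T[\mathcal N]$ is within $\epsilon$ of $\langle\mathcal N_j,\mathcal N_{j'}\rangle_{L^2}$ in root mean square. Thus $[\mathcal N]^T[\mathcal N]$ is at negligible Frobenius distance from the Gram matrix of the functions $\mathcal N_j/\sqrt s$. This Gram matrix has the same norm as the operator $s^{-1}\sum_j\mathcal N_j\otimes\mathcal N_j$. That operator is at negligible Hilbert–Schmidt distance from its mean $\mathcal N\mathcal N^*$, which has norm at most $1/16$.

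(2) Write $p=\langle g,\phi\rangle$ with $\|g\|\le1$. The symmetrization and contraction inequalities [19] bound the mean of the first supremum by $Cd/\sqrt s$. The second supremum is at most the deviation of the vector $s^{-1}\sum_{i\sim j}\psi(\langle x_i,x_j\rangle)\phi(x_i)$, to which the estimate above applies.

(3) The matrix $Z^\infty$ is positive semidefinite, so $\|Z^\infty\|_*=Kz(1)$. Moreover, $\lambda_4\langle H,Z^\infty\rangle$ exceeds $K\mu\mathbb E[hz]$ by at most a negligible amount. Since $\mathbb E[zu]=1$, the residuals $r_j=x_j-XZ^\infty e_j$ have negligible mean square.

We now restore feasibility. Let $X_k$ contain the points of class $k$, and put
$$q_k=\frac1s\big(\mathbf 1-X_k^T(X_kX_k^T)^+X_k\mathbf 1\big).$$
The bound on $\Phi^T\Phi-I$ gives $\|(X_kX_k^T)^+\|\le2d/s$ and makes $\|X_k\mathbf 1\|/s$ negligible. Hence the entries of $q_k$ lie in $[1/(2s),2/s]$, and $X_kq_k=0$.

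For $j$ in class $k$, add to the $j$-th column of the $k$-th block the vector
$$X_k^T(X_kX_k^T)^+r_j+4d\,\|r_j\|\,q_k.$$
This vector is non-negative, and $X_k$ maps it to $r_j$. The corrected matrix is therefore feasible with $L$, $E$ and $F$ equal to zero.

The correction has rank at most $K(d+1)$ and negligible Frobenius norm, while $\|\lambda_4H\|_F\le2K\mu$. Thus its cost is negligible. The Laplacian term is at most $d^Cs^{-1/2}$ by (5). Lemma 4.1(3) completes the proof. ■

### Proof of Lemma 4.3

Write $x=uy+\sqrt{1-u^2}\,v$, where $v$ is uniform on the unit sphere of $y^\perp$ and independent of $u$. Then
$$p=p_0(u)+\sqrt{1-u^2}\,\langle a_0+ua_1,v\rangle+(1-u^2)\,v^TAv,\tag{13}$$
where $p_0$ is quadratic and $A$ is symmetric and traceless on $y^\perp$.

On each great circle, $p$ is a trigonometric polynomial of degree two bounded by one. Hence $|\partial_up|,|\partial_u^2p|\le C$ for $|u|\le1/2$. This proves the last claim of the lemma.

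Let $e(v)$ be the maximum of $p_-(u,v)$ over $|u+\tau|\le d^{-1/2}$. Then $p_-\ge e(v)/2$ on a subinterval of length $\min(ce(v),d^{-1/2})$. The density of $u$ there is at least $c\sqrt d$, so $\mathbb E_up_-\ge ce(v)^2$. It follows that $\mathbb Ee\le C\sqrt{\mathbb Ep_-}$.

Next, $|p(-\tau,v)|\le p(-\tau,v)+2e(v)$. Taylor's formula, with a step $\zeta$ in the direction of descent, gives
$$\zeta\,|\partial_up(-\tau,v)|\le p(-\tau,v)+e(v)+C\zeta^2.$$
Averaging over $v$, we obtain
$$\eta:=\mathbb E|p(-\tau,v)|+\mathbb E|\partial_up(-\tau,v)|\le C\zeta+\frac{2\big(m(p)+C\sqrt{\mathbb Ep_-}\big)}\zeta.$$

The three terms of (13) are harmonics in $v$ of degrees $0$, $1$ and $2$. The corresponding projector kernels are bounded by $d^2$. Hence each term and its $u$-derivative are at most $d^2\eta$ at $u=-\tau$, uniformly in $v$. Therefore $\|A\|$, $\|a_0\|$, $\|a_1\|$, $|p_0(-\tau)|$ and $|p_0'(-\tau)|$ are all $O(d^2\eta)$. The lemma follows with $\alpha=p_0''/2$. ■

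### Proof of Lemma 4.5

Each estimate below fails with probability at most $n^{-10}$ when $C$ is large, and there are $O(n^2)$ of them. It suffices to work with the $n$ original samples, because adding the antipodes only doubles the norms.

(1) Apply Lemma 2.2 on the range of $\Sigma_k$ to the vectors $(\Sigma_k^+)^{1/2}x_i/\sqrt s$. Their squared norms are at most $\kappa d/s$.

(2) By (A2), the last term of (11) is at most $C\ell\|\Sigma_k-\Sigma_{k'}\|_F/d$ in modulus. By (A3) and (10), this is at most half of the first term.

(3) By (A1) and (A2), $G_{ij}^2\le C\ell/d$ on non-trivial pairs. Let $\Gamma_{ij}=\langle\xi_i,\xi_j\rangle$ on these pairs, and $\Gamma_{ij}=0$ on trivial pairs. On non-trivial pairs, the Taylor expansion of $h$ gives
$$R^e_{ij}=-\frac{\sqrt2}8\Gamma_{ij}+O(\ell^2/d^2),\qquad R^o_{ij}=-\frac{\sqrt2}{16}G_{ij}^3+O(\ell^2/d^2).\tag{14}$$
On trivial pairs, $R^e_{ij}=O(1/d)$ and $R^o_{ij}=0$. Given $x_i$, the variables $\Gamma_{ij}$ are independent, centred and sub-exponential with parameter $C/d$. Bernstein's inequality now gives the bound on the row means.

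(4) By (A2), $\mathbb E\langle\xi_i,A\rangle^2\le C\|A\|_F^2/d^2$ for every $A$. Also $\|\xi_i\|_F\le2$, and the $\xi_i$ lie in a space of dimension at most $K(\kappa d)^2$. By Lemma 2.2, their Gram matrix has norm at most $C(n/d^2+\ell)$.

Let $I,J$ be disjoint index sets, and condition on the samples in $J$. The rows of $\Gamma_{IJ}$ are then independent. Their second moment matrices have norm at most $Cd^{-2}(n/d^2+\ell)$. By (A2), their squared norms are at most $Cn\ell^2/d^2$ with high probability. Applying Lemma 2.2 to the rows truncated at this level gives
$$\|\Gamma_{IJ}\|\le C\big(n/d^2+\ell^{3/2}\sqrt n/d\big).$$
Repeated bisection of the index set writes $\Gamma$ as a sum of $O(\ell)$ matrices. Each is a direct sum of symmetrized blocks of this kind, and fewer than $n$ blocks occur in total. Hence $\|\Gamma\|\le C\rho$, and (14) gives $\|R^e\|\le C\rho$.

Finally, within a class and off the trivial pairs,
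$$G\circ G\circ G=G\circ\Gamma+\mathrm{diag}(a)\,G+G\,\mathrm{diag}(a).$$
Since $G$ is positive semidefinite with unit diagonal, Schur's inequality gives $\|G\circ\Gamma\|\le\|\Gamma\|$. Moreover, $|a_i|\le C/d$ and $\|G_{\mathrm{bd}}\|\le Cs/d$. The trivial pairs contribute $O(1/d)$. Thus $\|R^o_{\mathrm{bd}}\|\le C\rho$ by (14). ■
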